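# Hard strings for approximate duplication with transposition near the Plotkin point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of approximate duplications with transposition, $(abcd)\to(abc\hat bd)$, needed to generate a $q$-ary string of length $n$ from a root, where $\hat b$ may differ from $b$ in a $\beta$-fraction of positions. For fixed $q$ and $\beta$, Polyanskii and Vorobyev showed that the maximal distance has order $n/\log n$ if $\beta<(q-1)/q$ and order $\log n$ if $\beta>(q-1)/q$. We determine, up to logarithmic factors, how far the second regime extends when $q$ is fixed, $\beta=(1-\varepsilon)(q-1)/q$, and $\varepsilon\in[0,1]$ depends on $n$. The average distance stays logarithmic up to $\varepsilon=n^{-1/2}$. In contrast, we construct strings that require $\Omega((\varepsilon n)^{1/3}/\log n)$ duplications. We also prove that $O((1+\sqrt{\varepsilon n}+\varepsilon^2n)\log^{12}n)$ duplications always suffice. Hence the maximal distance is polylogarithmic if and only if $\varepsilon n$ is at most polylogarithmic, and for $\varepsilon\ge n^{-1/3}$ it equals $\varepsilon^2n$ up to logarithmic factors. Between these two ranges the exact exponent remains open.

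## I. Introduction

Repeated segments make up a large part of many genomes. One mutation that produces them copies a segment and inserts the copy further along the sequence. The copy need not be exact, as in $G\underline{ACT}C\to G\underline{ACT}C\underline{AGT}$. The least number of such mutations that generate a string from a repeat-free one is a lower bound on the length of its history.

This number depends sharply on the fraction $\beta$ of errors allowed in a copy. It drops from nearly linear to logarithmic at the Plotkin point $\theta:=(q-1)/q$ [1]. We ask how far below $\theta$ fast generation remains possible. Random strings suggest a margin of about $n^{-1/2}$. We show that for the worst strings the margin is only about $n^{-1}$. The examples that prove this have very short descriptions, and the counting argument that gives the right order for fixed $\beta<\theta$ does not detect them.

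### A. Related Work

Alon, Bruck, Farnoud and Jain [2] introduced the distance to the root for binary tandem duplications and found a transition at $\beta=1/2$. Polyanskii and Vorobyev [1] considered $q$-ary duplications with transposition. For fixed $\beta$, they proved that the maximal distance is $\Theta(n/\log n)$ if $\beta<\theta$ and $\Theta(\log n)$ if $\beta>\theta$. Their upper bounds repeatedly delete a long approximate repeat, which is found using bounds on codes.

Their lower bounds come from counting and from the fact that a duplication at most doubles the length. For $\beta=(1-\varepsilon)\theta$, these two arguments give $\Omega(\log n+\varepsilon^2n/\log n)$. We know of no earlier lower bound of larger order.

The problem is connected with correlations of sequences. Every binary sequence of length $n$ has two substrings whose correlation is $\Omega(\sqrt n)$ in absolute value [3], and K.-U. Schmidt [4] derived this from Welch's bound [5]. Those substrings may overlap, and their correlation may be negative. A duplication needs disjoint substrings and the correct sign. Our upper bound uses Welch's trace argument, together with further steps that meet these two requirements.

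Our examples concatenate sequences with small mutual correlation. Boothby and Katz [6] observed that sequences repeating many periods can have much smaller cross-correlation than random ones. We use codings of circle rotations, whose pseudorandomness was studied by Mauduit and Sárközy [7]. We estimate their correlations by the standard averaging argument behind metric discrepancy bounds such as that of W. M. Schmidt [8].

### B. Notation

Fix $q\ge2$ and let $\mathcal A_q=\{0,\dots,q-1\}$. Throughout,
$$\beta=(1-\varepsilon)\theta,\qquad 0\le\varepsilon\le1,\qquad L=\ln n .$$
Implied constants depend only on $q$, and $n$ is sufficiently large in terms of $q$. We write $x[I]$ for the substring of $x$ on an interval $I$ of positions. Substrings at different positions are counted separately. For real $t$, put $t^-=\max(0,-t)$.

A *step* replaces $(abc\hat bd)$ by $(abcd)$, where $|b|=|\hat b|\ge1$ and the Hamming distance satisfies $d_H(b,\hat b)\le\beta|b|$. A *root* is a string to which no step applies. Equivalently, its symbols are distinct. Let $f_\beta(x)$ be the least number of steps that turn $x$ into a root. Let $f_\beta(n)$ be its maximum over strings of length at most $n$, and let $\bar f_\beta(n)$ be its average over $\mathcal A_q^n$.

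Identify the symbols with unit vectors forming a regular simplex in $\mathbb R^{q-1}$. These vectors sum to zero, and distinct ones have inner product $-1/(q-1)$. The *correlation* of two strings of equal length is
$$\langle u,v\rangle=\sum_i\langle u_i,v_i\rangle=|u|-d_H(u,v)/\theta .$$
Thus the condition for a step is
$$\langle b,\hat b\rangle\ge\varepsilon|b|.\tag{1}$$

A *schedule* records the positions of $b$ and $\hat b$ and their length for each step in a sequence. For strings of a given length at most $n$, there are at most $n^{3F}$ schedules with at most $F$ steps.

We use the Azuma–Hoeffding inequality in the following form. If $Z_i$ are martingale differences with $|Z_i|\le c_i$, then $\Pr(\sum Z_i\ge S)\le\exp(-S^2/(2\sum c_i^2))$ for $S\ge0$.

### C. Main Results

**Theorem 1.** *For fixed $q\ge2$ and $\beta=(1-\varepsilon)\theta$, uniformly in $0\le\varepsilon\le1$,*
$$f_\beta(n)=\Omega\left(\frac{(\varepsilon n)^{1/3}}{\log n}+\frac{\varepsilon^{2/3}n^{1/2}}{\log^3n}+\frac{\varepsilon^2n}{\log n}\right)$$
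*and*
$$f_\beta(n)=O\left((1+\sqrt{\varepsilon n}+\varepsilon^2n)\log^{12}n\right).$$

The third term of the lower bound is the counting bound of [1]. On average, that bound is nearly tight.

**Theorem 2.** *Under the same assumptions,*
$$\bar f_\beta(n)=\Omega\left(\log n+\frac{\varepsilon^2n}{\log n}\right)\quad\text{and}\quad \bar f_\beta(n)=O(\log n+\varepsilon^2n).$$

Therefore $f_\beta(n)\le\log^{O(1)}n$ if and only if $\varepsilon\le n^{-1}\log^{O(1)}n$. For $\bar f_\beta(n)$, the corresponding condition is $\varepsilon\le n^{-1/2}\log^{O(1)}n$. At $\varepsilon=n^{-1/2}$, the average distance is $\Theta(\log n)$ and the maximal one is $\Omega(n^{1/6}/\log n)$. More generally, the two differ by a power of $n$ when $\varepsilon=n^{-\alpha}$ with $3/8<\alpha<1$; see Table I.

**Table I.** Exponents of $n$ for $\varepsilon=n^{-\alpha}$, ignoring logarithmic factors.

| Range of $\alpha$ | $\bar f_\beta(n)$ | $f_\beta(n)$, lower bound | $f_\beta(n)$, upper bound |
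|---|---|---|---|
| $[0,1/3]$ | $1-2\alpha$ | $1-2\alpha$ | $1-2\alpha$ |
| $[1/3,3/8]$ | $1-2\alpha$ | $1-2\alpha$ | $(1-\alpha)/2$ |
| $[3/8,1/2]$ | $1-2\alpha$ | $1/2-2\alpha/3$ | $(1-\alpha)/2$ |
| $[1/2,1]$ | $0$ | $(1-\alpha)/3$ | $(1-\alpha)/2$ |
| $[1,\infty)$ | $0$ | $0$ | $0$ |

### D. Outline

Section II proves Theorem 1. The upper bound is in Section II-A. The hard strings are constructed in Section II-B, which can be read independently. Section III proves Theorem 2, and Section IV states what remains open.

## II. Proof of Theorem 1

### A. Upper Bound on the Maximal Distance

In this subsection we never delete the first occurrence of a symbol. Any other single symbol can then be deleted in one step. A *segment* is a substring containing no first occurrence. To *erase* a family of disjoint segments is to delete all their symbols and no others. Let $T(t,k)$ be the least number of steps that suffices to erase any family of at most $t$ disjoint segments, each of length at most $k$, in any string of length at most $n$.

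We will satisfy (1) with $b=uu'$. The part $u$ is assembled from short pieces and supplies the correlation. The part $u'$ is long and loses little of it. The gaps between the pieces are erased recursively. The first lemma provides $u'$.

For $2000L\le k\le n$, put $\ell=\ell(k)=\lfloor k/(2000L)\rfloor$. Number the positions of a string of length $k$ consecutively from $-\lfloor k/2\rfloor$. Call the substring on $[1,3\ell]$ its *centre*.

**Lemma 3.** *For such $k$, the set $\mathcal A_q^k$ can be split into $\kappa=2^{q-1}$ classes with the following property. Let $y,z$ belong to one class and let $C\ge0$. Suppose that all substrings of $y$ and $z$ of a common length at least $\ell$ have correlation at most $C$. Then every substring $v$ of the centre of $z$ satisfies*
$$\sum_u\langle u,v\rangle^-\le O(\ell C)+4n^{-3},$$
*where $u$ runs over the substrings of length $|v|$ of the centre of $y$.*

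*Proof.* Let $\omega(i)=e^{-|i|/(100\ell)}$. Classify $y$ by a closed orthant containing $\sum_i\omega(i)y_i$. Put $\varphi_s(i)=\omega(i+s)\omega(i)$ and $g_s(i)=\langle y_{i+s},z_i\rangle$, with $g_s(i)=0$ if either index is out of range. Vectors in one orthant have a nonnegative inner product, so
$$\sum_s\Phi_s\ge0,\qquad\text{where }\ \Phi_s=\sum_i\varphi_s(i)g_s(i).\tag{2}$$

The function $\varphi_s$ is nondecreasing for $i\le0$ and nonincreasing for $i\ge0$. Its maximum is $\omega(s)$, and $\varphi_s(i)\ge\frac34\omega(s)$ for $|i|\le4\ell$. If $|s|>k/4$, then $\omega(s)\le n^{-5}$. These values of $s$ contribute at most $n^{-3}$ to (2).

Now let $|s|\le k/4$. Both indices are then in range whenever $|i|\le4\ell$. For $0<\tau<1$, define the interval
$$J_\tau=\{i\le0:\varphi_s(i)\ge\tau\omega(s)\}\cup\{i>0:\varphi_s(i)\ge(1-\tau)\omega(s)\}.$$
Writing $g_s(J)=\sum_{i\in J}g_s(i)$, we have $\Phi_s=\omega(s)\int_0^1g_s(J_\tau)\,d\tau$. Each $J_\tau$ contains $[-4\ell,0]$ or $[0,4\ell]$, so $g_s(J_\tau)\le C$.

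Let $v=z[J]$. For $\tau\in[1/4,3/4]$, the interval $J_\tau$ contains $[-4\ell,4\ell]$. The hypothesis applies to both components of $J_\tau\setminus J$ and gives $g_s(J_\tau)\le g_s(J)+2C$. Hence
$$\Phi_s\le\omega(s)\left(2C-\tfrac12g_s(J)^-\right).$$
Substitute this into (2). The claim follows because $\sum_s\omega(s)=O(\ell)$, and each $u$ equals $y[J+s]$ for some $|s|\le3\ell$, where $\omega(s)\ge1/2$. ∎

This already lets us erase short segments.

**Lemma 4.** $T(t,k)=O(t(1+\varepsilon k)L^2)$.

*Proof.* Two strings in one class cannot satisfy the hypothesis of Lemma 3 with $C=0$. Otherwise, the conclusion for $|v|=1$ would force both centres to repeat one and the same symbol, and their correlation would be positive. Correlations are multiples of $1/(q-1)$. So two strings in one class have substrings of length at least $\ell$ with correlation at least $1/(q-1)$.

Cut each segment into $O(1+\varepsilon k)$ parts, each of which is a single symbol or has a length $m$ with $\varepsilon m\le1/q$. If $m\ge(\kappa+1)\lceil2000L\rceil$, take $\kappa+1$ disjoint substrings of the part, each of length $\lfloor m/(\kappa+1)\rfloor$. Two of them share a class, so by (1) one step deletes $\Omega(m/L)$ symbols. After $O(L^2)$ such steps, $O(L)$ symbols remain, and we delete them singly. ∎

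The next lemma provides $u$. The same $u$ serves many later strings, which pays for the cost of assembling it.

**Lemma 5.** *Let $r,D$ be positive integers, and let $y_1,\dots,y_N$ be strings of a common length between $5r^2L$ and $n$, where $N\ge rDL^3$. Then there are an index $j$, an integer $e\ge1$ and a string $u$ such that:*

1. *$u$ is the concatenation, from left to right, of $e$ disjoint substrings of $y_j$;*
2. *at least $eD$ strings $y_{j'}$ with $j'>j$ have a substring $v$ with $|v|=|u|$ and $\langle u,v\rangle\ge r/(3L)$.*

*Proof.* Let $R$ be the power of two in $[rL,2rL)$. A *window* is a substring of length $r$ starting at one of the first $2Rr$ positions. We view it as a vector in $\mathbb R^{r(q-1)}$. Split the starting positions into $2R$ *zones* of $r$ consecutive positions. For a uniformly random window $U$ of a string $y$, define
$$m_y=\mathbb EU,\qquad \Sigma_y=\mathbb E\operatorname{Cov}(U\mid\text{zone}).$$

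*Nearly constant substrings.* Given the zone, each symbol of $U$ is drawn uniformly from $r$ consecutive positions. So if $\operatorname{tr}\Sigma_y<r/10$, the mean $\bar a$ of some $r$ consecutive symbols satisfies $\|\bar a\|^2>9/10$. Some symbol $a$ then has $\langle a,\bar a\rangle>9/10$, and this substring is within Hamming distance $\theta r/10$ of $a^r$. Two such substrings with the same $a$ have correlation at least $4r/5$.

If this happens for half of the strings, then at least $N/(2q)>D$ of them share the symbol $a$, and the lemma holds with $e=1$. Otherwise, we keep only the $N'\ge N/2$ strings with $\operatorname{tr}\Sigma_y\ge r/10$.

*Choice of $j$.* Define
$$W(y,z)=\langle m_y,m_z\rangle+\frac{\operatorname{tr}(\Sigma_y\Sigma_z)}{100r}\le2r .$$
The matrix $S=\sum_j\Sigma_{y_j}$ satisfies $\operatorname{tr}(S^2)\ge(\operatorname{tr}S)^2/(rq)$, as in Welch's bound. Therefore
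$$\sum_{j,j'}W(y_j,y_{j'})\ge\frac{\operatorname{tr}(S^2)}{100r}\ge\frac{N'^2}{10^4q}.$$
The diagonal contributes at most $2rN'=o(N'^2)$. Hence some $y=y_j$ satisfies $\sum_{j'>j}W(y,y_{j'})\ge\gamma N'$, where $\gamma=1/(4\cdot10^4q)$.

Discard the terms smaller than $\gamma/2$, which leaves a sum of at least $\gamma N'/2$. To each remaining term $W$, assign the least power of two $d$ with $dW\ge100r$. Then $2\le d\le R$ and $W<200r/d$. There are $O(L)$ possible values of $d$. So for some $d$ there are $\Omega(Nd/(rL))$ later strings $z$ with $W(y,z)\ge100r/d$. Call them *targets*.

*Random pieces.* Merge the zones of $y$ into $2d$ consecutive groups of equal size. Draw independent uniform windows $U_1,\dots,U_{2d}$, one from each group. For a window $v$ of a target $z$, define the *score* of the pair $(i,v)$ as
$$\mathbb E\langle U_i,v\rangle+\frac{\operatorname{Var}\langle U_i,v\rangle}{100r}.$$
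By the law of total covariance, the average of $\operatorname{Cov}U_i$ dominates $\Sigma_y$ in the positive semidefinite order. Likewise, the average of $vv^{\mathsf T}$ dominates $\Sigma_z$. So the average score is at least $W(y,z)\ge100r/d$.

The same bound holds for the average over odd $i$ or over even $i$. Choose a parity that works for at least half of the targets. Keep those targets and the windows of that parity, and rename the windows $U_1,\dots,U_d$. They are disjoint substrings of $y$.

Fix a target. Its $2Rrd$ pairs $(i,v)$ have total score at least $200Rr^2$. Sort the pairs by the value of $p-ir$, where $p$ is the starting position of $v$. There are at most $3Rr$ values, so one of them has total score at least $66r$. Its pairs are $(i,v_i)$, where $i$ runs over an interval and the windows $v_i$ follow one another in $z$ without gaps. The variables $X_i=\langle U_i,v_i\rangle$ are independent and satisfy $|X_i|\le r$.

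We claim that some subinterval satisfies $\Pr(\sum X_i\ge r)\ge1/5$. Split the interval from the left into parts of total variance in $[400r^2,401r^2)$, followed by a remainder of variance below $400r^2$. There are two cases.

- Some part has nonnegative total score. Its sum then has mean at least $-4.01r$ and standard deviation $\sigma\ge20r$. The Berry–Esseen inequality [10] bounds the difference between the distribution function of the standardized sum and the normal one by $\sigma^{-3}\sum\mathbb E|X_i-\mathbb EX_i|^3\le2r/\sigma\le1/10$. So the sum exceeds its mean by $\sigma/2\ge10r$ with probability at least $0.3-0.1$.
- Every part has negative total score. The remainder then has score at least $66r$, so its sum has mean at least $62r$. Chebyshev's inequality gives the claim.

*A common interval.* Fix an outcome of $U_1,\dots,U_d$ for which a fifth of the targets have a subinterval with sum at least $r$. Each subinterval is a disjoint union of at most $2\log_2d\le3L$ dyadic subintervals of $[1,d]$. So each of these $\Omega(Nd/(rL))$ targets has a dyadic interval with sum at least $r/(3L)$.

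The sizes of all dyadic subintervals add up to $O(dL)$. Hence one of them, $I$, works for $\Omega(N|I|/(rL^2))$ targets, which is at least $D|I|$. Take $e=|I|$ and let $u$ be the concatenation of the $U_i$ with $i\in I$. ∎

**Lemma 6.** *Let $D$ and $k\le n$ be positive integers with $\varepsilon k\ge1$ and $\varepsilon^2k\le L^{-7}$. Consider $N\ge\varepsilon kDL^6$ disjoint segments of length $k$. In at most $N+T(N/D,k)$ steps, one can delete $\Omega(k/L)$ symbols from each of $\Omega(N)$ of them, without deleting anything outside the $N$ segments.*

*Proof.* Put $C=\varepsilon k$, $r=\lceil CL^2\rceil$ and $\ell=\ell(k)$. The assumptions give $k\ge L^7$ and $5r^2L\le20k/L^2\le\ell$.

Call two segments *matched* if they have substrings of a common length at least $\ell$ with correlation greater than $C$. Take a maximal family of disjoint matched pairs. If it covers $N/2$ segments, one step for each pair proves the lemma. Otherwise, at least $N/(2\kappa)$ segments lie in one class and pairwise satisfy the hypothesis of Lemma 3.

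Apply Lemma 5 to the first thirds of their centres, in left-to-right order. Set aside the segment $y$ that supplies $u$, together with $eD$ later segments served by $u$, which we call its targets. Repeat until fewer than $rDL^3=o(N)$ segments remain. The groups set aside contain $\Omega(N)$ targets in total, and their values of $e$ add up to at most $N/D$.

Consider one group. Each target has a substring $v$ with $\langle u,v\rangle\ge CL/3$. Let $v'$ consist of the $\ell$ symbols following $v$; they lie in the centre. Choose $u'$ uniformly among the $\ell$ substrings of length $\ell$ that start in the second third of the centre of $y$. Lemma 3 gives $\mathbb E\langle u',v'\rangle^-=O(C)$. By Markov's inequality, $\langle uu',vv'\rangle\ge C$ with probability at least $1/2$. Fix $u'$ so that this holds for at least half of the targets.

The pieces of $uu'$ are separated in $y$ by at most $e$ gaps. Erase the gaps of all groups together, in at most $T(N/D,k)$ steps. Each $uu'$ is now a substring to the left of its targets. Since $C\ge\varepsilon|vv'|$, each selected $vv'$ can be deleted in one step. ∎

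**Lemma 7.** *If $t,k\ge1$ are powers of two with $\varepsilon^2k\le L^{-7}$ and $t\ge\varepsilon kL^{16}$, then $T(t,k)\le tL^4$.*

*Proof.* We use induction on $k$. If $\varepsilon k<2$, Lemma 4 applies. Otherwise $k\ge L^7$ and $t\ge L^{16}$. Let $B$ be the power of two in $[L^4,2L^4)$, and put $D=B^2$.

Suppose that more than $t/4$ of the segments have length at least $2/\varepsilon$. Then for some power of two $k'\in[1/\varepsilon,k]$, at least $t/(8L)\ge\varepsilon k'DL^6$ segments have length in $[k',2k')$. Apply Lemma 6 to their prefixes of length $k'$. This costs at most $t+T(t/D,k)$ steps and removes an $\Omega(1/L)$ fraction of each of $\Omega(t/L)$ segments.

A segment can shrink in this way $O(L^2)$ times. So after $O(L^3)$ rounds, at most $t/4$ segments have length at least $2/\varepsilon$. Lemma 4 erases the shorter ones. Thus
$$T(t,k)\le O(L^3)\big(t+T(t/D,k)\big)+O(tL^2)+T(t/4,k).$$
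Cutting segments into parts and applying the induction hypothesis gives
$$T(t/D,k)\le T(t/B,k/B)\le t,\qquad T(t/4,k)\le T(t/2,k/2)\le tL^4/2 .$$
Hence $T(t,k)\le O(tL^3)+tL^4/2\le tL^4$. ∎

Put $k_0=\min\{n,\ \sqrt{n/\varepsilon}\,L^{-8},\ \varepsilon^{-2}L^{-7}\}$, with $k_0=n$ if $\varepsilon=0$. If $k_0<1$, then $f_\beta(n)\le n\le\varepsilon^2nL^7$. Otherwise, let $k$ be the largest power of two not exceeding $k_0$.

The symbols other than first occurrences can be split into at most $n/k+q$ segments of length at most $k$, and erasing them leaves a root. Let $t$ be the least power of two with $t\ge n/k+q$. Then $t\ge\varepsilon kL^{16}$ and $t=O(n/k_0)$, so Lemma 7 yields

**Corollary 1.** $f_\beta(n)=O(L^4+\sqrt{\varepsilon n}\,L^{12}+\varepsilon^2nL^{11})$.

### B. Lower Bound on the Maximal Distance

A string without long approximate repeats may acquire them after a few steps, because deletions join distant pieces. The following lemma accounts for this by describing a whole sequence of steps in terms of the original string.

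An *$\ell$-system* is a family of pairwise disjoint intervals $I$ of positions, each with a shift $s_I\ge\ell$ such that $I-s_I$ also consists of positions. Its *value* on $x$ is $\sum_I\langle x[I-s_I],x[I]\rangle$.

**Lemma 8.** *Let $K,\ell$ be positive integers with $n/2\le K\ell\le n$. There is a list of at most $n^{3K}$ $\ell$-systems, each with at most $K^2$ intervals, with the following property. If $x\in\mathcal A_q^{K\ell}$ and $f_\beta(x)\le K/2$, then some system in the list has value at least $\varepsilon n/8$ on $x$.*

*Proof.* Consider a schedule with $F\le K/2$ steps that leaves at most $q$ symbols. Call a step long if $|b|\ge\ell$. The other steps delete at most $K\ell/2$ symbols. So the long ones delete at least $K\ell/2-q\ge n/8$.

A *junction* is a pair of adjacent symbols that were not adjacent originally. Each step creates at most one. In a long step, cut both $b$ and $\hat b$ wherever either contains a junction. This gives at most $F$ aligned pairs of substrings of the original string.

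Aligned symbols are at least $|b|\ge\ell$ positions apart in the current string, and hence in the original one. No position is deleted twice. So the pairs from all long steps form an $\ell$-system with at most $F^2$ intervals, determined by the schedule alone. If the schedule is valid for $x$, summing (1) over its long steps shows that the value is at least $\varepsilon n/8$. ∎

We now need blocks whose mutual correlations hardly grow with their length.

**Lemma 9.** *For all positive integers $K$ and $\ell\le n$, there are $w_1,\dots,w_K\in\mathcal A_q^\ell$ such that $|\langle u,v\rangle|=O(KL^3)$ whenever $u$ and $v$ are substrings of equal length of $w_j$ and $w_{j'}$ with $j\ne j'$.*

*Proof.* For $\xi\in[0,1)$, let $w(\xi)$ have symbols $\lfloor q\{i\xi\}\rfloor$, $1\le i\le\ell$. Take substrings $u$ of $w(\xi)$ and $v$ of $w(\xi')$, both of length $m$. Divide the unit square into $q^2$ equal squares. The pair $(u_i,v_i)$ records which square contains the point
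$$P_i=(\eta+i\xi,\ \eta'+i\xi')\bmod1,$$
where $\eta,\eta'$ depend on the starting positions.

The Erdős–Turán–Koksma inequality [9, Theorem 1.21] states that the number of the points $P_1,\dots,P_m$ in an axis-parallel box differs from $m$ times its area by
$$O\Bigg(\frac mn+\sum_{0<\|h\|_\infty\le n}\frac1{\nu(h)}\bigg|\sum_{i=1}^m e^{2\pi\sqrt{-1}\,h\cdot P_i}\bigg|\Bigg),$$
where $h\in\mathbb Z^2$ and $\nu(h)=\max(1,|h_1|)\max(1,|h_2|)$. The inner sums are geometric, and $\sum_{a,a'\in\mathcal A_q}\langle a,a'\rangle=0$. Therefore $|\langle u,v\rangle|=O(\Gamma(\xi,\xi'))$, where
$$\Gamma(\xi,\xi')=1+\sum_{0<\|h\|_\infty\le n}\frac{\min\{n,\ \operatorname{dist}(h_1\xi+h_2\xi',\mathbb Z)^{-1}\}}{\nu(h)}.$$
This bound depends on neither the positions nor the length of $u$ and $v$.

For independent uniform $\xi,\xi'$, each $h_1\xi+h_2\xi'$ is uniform modulo one. Each minimum thus has expectation $O(L)$. Since $\sum1/\nu(h)=O(L^2)$, we get $\mathbb E\Gamma=O(L^3)$. So there are $\xi_1,\dots,\xi_{2K}$ with $\sum_{j\ne j'}\Gamma(\xi_j,\xi_{j'})=O(K^2L^3)$. At least $K$ indices $j$ satisfy $\sum_{j'\ne j}\Gamma(\xi_j,\xi_{j'})=O(KL^3)$. Keep the corresponding strings. ∎

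**Corollary 2.** *We have $f_\beta(n)=\Omega((\varepsilon n)^{1/3}/L)$. Moreover, for $\varepsilon>0$ there is a string of length $n$ from which every step deletes $O(\sqrt{nL^3/\varepsilon})$ symbols.*

*Proof.* Let $x=w_1\cdots w_K$, with the blocks of Lemma 9. Take an interval $I$ and a shift $s\ge\ell$. Cutting at the block boundaries of $I$ and of $I-s$ gives at most $2|I|/\ell+3$ parts. Each part compares substrings of two different blocks. Hence
$$|\langle x[I-s],x[I]\rangle|=O\big((|I|/\ell+1)KL^3\big).\tag{3}$$

For the first claim, take $K=\lfloor c(\varepsilon n)^{1/3}/L\rfloor$ and $\ell=\lfloor n/K\rfloor$. By (3), every $\ell$-system with at most $K^2$ intervals has value $O(K^3L^3)$. This is less than $\varepsilon n/8$ if the constant $c>0$ is small. Lemma 8 gives $f_\beta(x)>K/2$.

For the second claim, take $K=\lfloor c\sqrt{\varepsilon n/L^3}\rfloor$ and $\ell=\lceil n/K\rceil$, and truncate $x$ to length $n$. By (1) and (3), a step with $|b|\ge\ell$ would imply $\varepsilon\ell=O(KL^3)$, which is false for small $c$.

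Each claim is trivial if its value of $K$ is zero. ∎

The second claim limits the method of [1]. A lower bound on the longest approximate repeat that holds for all strings of each length cannot by itself improve the term $\sqrt{\varepsilon n}$ in Theorem 1 by more than logarithmic factors.

For $n^{-1/2}\le\varepsilon\le n^{-3/8}$, we obtain a further bound by adding a little randomness to periodic blocks. Put
$$P=\varepsilon^{2/3}n^{1/2}\in[n^{1/6},n^{1/4}],\qquad\rho=\lfloor\sqrt n\rfloor\le P^3 .$$
Let $u\oplus\sigma$ be the result of adding $\sigma$ modulo $q$ to every symbol of $u$.

**Lemma 10.** *For $K\le P/L^3$, there are $z_1,\dots,z_K\in\mathcal A_q^\rho$ such that*
$$|\langle u\oplus\sigma,v\oplus\sigma'\rangle|=O(L\min\{\sqrt m,P\})$$
*for all $\sigma,\sigma'\in\mathcal A_q$ and all substrings $u$ of $z_j$ and $v$ of $z_{j'}$ of a common length $m$, where $j\ne j'$.*

*Proof.* Choose distinct primes $p_1,\dots,p_K\in[P,2P]$. Let $z_j$ repeat a uniformly random pattern of length $p_j$, independently for each $j$.

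Fix $j,j',\sigma,\sigma'$, the starting positions, and a length $m\le p_jp_{j'}$. Let $y,y'$ be the two patterns after adding $\sigma,\sigma'$. By the Chinese remainder theorem, no pair of pattern positions is compared twice. So the correlation has the form
$$\sum_i\Big\langle y_i,\sum_{i'\in S_i}y'_{i'}\Big\rangle,\qquad\sum_i|S_i|=m .$$
Apply Hoeffding's inequality coordinatewise to the inner sums, bounding each norm by $O(\sqrt{|S_i|L})$. Then apply it to the outer sum with $y'$ fixed. With suitable constants, the correlation is $O(L\sqrt m)$ in absolute value except with probability $n^{-2q-6}$.

Now condition every pattern on having symbol counts that differ by at most one. For one pattern this event has probability at least $n^{-q}$, because it includes a most likely one of at most $n^q$ compositions. Each failure probability becomes at most $n^{-6}$. There are at most $q^2n^5$ choices above, so some outcome satisfies all the bounds. Since $p_jp_{j'}\le4P^2$, this settles the case $m\le p_jp_{j'}$.

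For larger $m$, a full joint period contributes $\langle\sum y_i,\sum y'_{i'}\rangle=O(1)$. There are at most $\rho/P^2\le P$ full periods, and the remainder contributes $O(LP)$. ∎

**Corollary 3.** *If $n^{-1/2}\le\varepsilon\le n^{-3/8}$, then $f_\beta(n)=\Omega(\varepsilon^{2/3}n^{1/2}/L^3)$.*

*Proof.* Put $K=\lfloor cP/L^3\rfloor$ and $\ell=\rho\lfloor n/(K\rho)\rfloor$. Form $x$ from $K$ blocks of length $\ell$. Block $j$ consists of *cells* $z_j\oplus\sigma$, with an independent uniform $\sigma$ for every cell.

Fix a system from Lemma 8. Write its value as $\sum_tZ_t$, where $Z_t$ collects the terms $\langle x_{i-s_I},x_i\rangle$ with $i$ in cell $t$. The position $i-s_I$ lies in an earlier block, and $x_i$ is uniform given all earlier cells. So the $Z_t$ are martingale differences.

The intersection of an interval with a cell splits into at most two parts whose shifts lie in single cells. Let $e_t$ be the number of interval endpoints in cell $t$, so that $\sum e_t\le2K^2$.

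- If $e_t=0$, at most one interval meets the cell, and Lemma 10 gives $|Z_t|=O(LP)$.
- If $e_t>0$, at most $e_t$ intervals meet the cell. Lemma 10 and the Cauchy–Schwarz inequality give $|Z_t|=O(L\sqrt{e_t\rho})$.

The squares of these deterministic bounds add up to
$$O\big(L^2(P^2n/\rho+K^2\rho)\big)=O(L^2P^2\sqrt n).$$
Since $\varepsilon^2n^{3/2}=P^3$, the value reaches $\varepsilon n/8$ with probability at most $\exp(-\Omega(P/L^2))$. The list has at most $\exp(3cP/L^2)$ systems. For small $c$, some outcome therefore has $f_\beta(x)>K/2$. ∎

Outside the range of Corollary 3, we have $\varepsilon^{2/3}n^{1/2}\le\max\{(\varepsilon n)^{1/3},\varepsilon^2n\}$. Thus Corollaries 1–3, together with Corollary 5 below, prove Theorem 1.

## III. Proof of Theorem 2

Throughout this section, $x$ is uniformly distributed on $\mathcal A_q^n$.

### A. Upper Bound on the Average Distance

Split $x$, after its first two symbols, into phrases. The phrase following a prefix of length $m$ has length
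$$k=\min\{\lfloor m/2\rfloor,\ \lfloor\varepsilon^{-2}\rfloor,\ n-m\},$$
where the middle term is omitted if $\varepsilon=0$. There are $O(L+\varepsilon^2n)$ phrases.

Fix a phrase $v$. For $0\le s<k$, let $Y_s$ be its correlation with the substring of the prefix on $[s+1,s+k]$. Each $Y_s$ is a sum of $k$ independent identically distributed variables of mean zero and variance $1/(q-1)$. The probability that $Y_s\ge\sqrt k$ is positive for every $k$, and it has a positive limit by the central limit theorem. It is therefore at least some $p=p(q)>0$.

The variables $Y_s$ are pairwise independent. Indeed, the pairs of positions compared by two different shifts form a union of paths, so the differences of the compared symbols modulo $q$ are independent. By Chebyshev's inequality, some $Y_s$ is at least $\sqrt k\ge\varepsilon k$, except with probability at most $1/(pk)$.

Process the phrases from right to left. If such an $s$ exists, delete the phrase in one step. Otherwise, delete its symbols singly, keeping first occurrences. The expected cost of a phrase is at most $1+1/p$. At the end, at most one more step produces a root. This proves

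**Corollary 4.** $\bar f_\beta(n)=O(L+\varepsilon^2n)$.

### B. Lower Bound on the Average Distance

We give the counting argument of [1], [2] in a form that is uniform in $\varepsilon$. A schedule that leaves at most $q$ symbols aligns every deleted position $i$ with a position $\pi(i)<i$. If it is valid for $x$, then (1) gives
$$\sum_i\langle x_{\pi(i)},x_i\rangle\ge\varepsilon(n-q)\ge\varepsilon n/2 .$$
The terms, in increasing order of $i$, are martingale differences bounded by one. So this event has probability at most $e^{-\varepsilon^2n/8}$.

Put $F=\lfloor\varepsilon^2n/(48L)\rfloor$. If $F\ge1$, then
$$\Pr(f_\beta(x)\le F)\le n^{3F}e^{-\varepsilon^2n/8}\le n^{-3}.$$
Also, a step at most halves the length, so $f_\beta(x)\ge\log_2(n/q)$ for every $x$. We obtain

**Corollary 5.** $f_\beta(n)\ge\bar f_\beta(n)=\Omega(L+\varepsilon^2n/L)$.

Corollaries 4 and 5 prove Theorem 2.

## IV. Conclusion

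For a fixed alphabet, we located the point at which approximate duplication with transposition becomes fast. Every string can be generated in polylogarithmically many duplications exactly when $\theta-\beta\le n^{-1}\log^{O(1)}n$. For the average distance, the condition is $\theta-\beta\le n^{-1/2}\log^{O(1)}n$. In particular, the $O(\log n)$ bound of [1] can hold below $\theta$ only if $\theta-\beta=O(n^{-1}\log^6n)$.

We did not optimize the logarithmic factors, and for fixed $\beta<\theta$ the upper bound of [1] is sharper than ours. For $\varepsilon=n^{-\alpha}$ with $1/3<\alpha<1$, our bounds do not determine the exponent of $f_\beta(n)$. The maximal and average distances agree up to logarithmic factors for $\alpha\le1/3$ and differ by a power of $n$ for $3/8<\alpha<1$. Whether they already differ by a power of $n$ for some $\alpha\in(1/3,3/8]$ remains open.

## References

[1] N. Polyanskii and I. Vorobyev, "Duplication with transposition distance to the root for $q$-ary strings," arXiv:2001.06242, 2020.

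[2] N. Alon, J. Bruck, F. Farnoud, and S. Jain, "Duplication distance to the root for binary sequences," *IEEE Trans. Inf. Theory*, vol. 63, no. 12, 2017; arXiv:1611.05537.

[3] N. Alon, Y. Kohayakawa, C. Mauduit, C. G. Moreira, and V. Rödl, "Measures of pseudorandomness for finite sequences: minimal values," *Combin. Probab. Comput.*, vol. 15, pp. 1–29, 2006.

[4] K.-U. Schmidt, "The correlation measures of finite sequences: limiting distributions and minimum values," *Trans. Amer. Math. Soc.*, vol. 369, pp. 429–446, 2017.

[5] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, pp. 397–399, 1974.

[6] K. T. R. Boothby and D. J. Katz, "Low correlation sequences from linear combinations of characters," arXiv:1602.04514, 2016.

[7] C. Mauduit and A. Sárközy, "On finite pseudorandom binary sequences V: On $(n\alpha)$ and $(n^2\alpha)$ sequences," *Monatsh. Math.*, vol. 129, pp. 197–216, 2000.

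[8] W. M. Schmidt, "Metrical theorems on fractional parts of sequences," *Trans. Amer. Math. Soc.*, vol. 110, pp. 493–518, 1964.

[9] M. Drmota and R. F. Tichy, *Sequences, Discrepancies and Applications*, Lecture Notes in Mathematics, vol. 1651. Springer, 1997.

[10] I. G. Shevtsova, "An improvement of convergence rate estimates in the Lyapunov theorem," *Doklady Math.*, vol. 82, pp. 862–864, 2010.
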